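# Telescoping the Moment: A Short Proof of the Convergence of SUMO

Claude

*Autonomous unpublished manuscript*

## Abstract

SUMO is a memory-efficient optimizer that orthogonalizes a first-order moment inside a changing low-dimensional subspace. Its convergence theorem states that, for a bounded smooth loss, the average squared gradient norm of every layer is at most $\varepsilon$ after $O(\varepsilon^{-2})$ steps. We prove this theorem by summing two one-line inequalities for the nuclear norm of the moment and applying the descent inequality. The proof never estimates how well the moment tracks the gradient, and it treats a change of subspace like any other step. It holds for every momentum parameter in $[0,1)$, every choice of subspaces and every refresh schedule, and it does not require reversible layers. The same argument covers mini-batch gradients.

## 1 Introduction

Low-rank optimizers save memory by storing their state in a small subspace that is refreshed during training [2]. SUMO, introduced by Refael, Smorodinsky, Tirer and Lindenbaum [1], combines this design with the moment orthogonalization of Muon [3]. Its main guarantee [1, Theorem 3.8] concerns a $\beta$-smooth loss bounded by $M$, with refresh times $\mathsf T_\ell$ triggered by a small projected gradient. It states that, for a constant $\mathsf C$, the gradient $\mathbf G_j^{(t)}$ of each reversible layer $j$ satisfies

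$$
\frac1{\mathsf T_N}\sum_{i=0}^{N-1}\sum_{t=\mathsf T_i}^{\mathsf T_{i+1}-1}\|\mathbf G_j^{(t)}\|_F^2\le\varepsilon
\qquad\text{whenever }\ \mathsf T_N>\mathsf C/\varepsilon^2. \tag{1}
$$

The usual route to such a bound shows that the moment stays close to the gradient. A refresh obstructs this route, because it can erase the whole moment however small the step size is. The analysis in [1] has three stages: it studies a fixed subspace, sums over the intervals between refreshes, and passes from projected to full gradients using the structure of reversible networks.

We replace these stages with one observation: a projected gradient is a difference of two consecutive moments, up to a contraction. Its size and its alignment with the update are therefore controlled by the same two numbers, the nuclear norms of those moments. Summing over time compares size with alignment directly. Table 1 shows what this removes.

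**Table 1:** Ingredients of convergence analyses for moment orthogonalization in a subspace.

| | This paper | SUMO [1] | Multi-stage PMRC [9] |
|---|---|---|---|
| Moment-tracking estimate | no | yes | yes |
| Time split into stages | no | yes | yes |
| Reversibility | no | yes | no |
| Refresh times | arbitrary | by threshold | equally spaced |
| Subspaces | arbitrary | truncated SVD | fixed before each stage |

## 2 Related Work

**Moment tracking.** Cutkosky and Mehta [4] analyze normalized SGD by bounding the distance between the moment and the gradient. Li and Hong [5] adapt this approach to Muon, and [1] follows them. The argument in [1] has gaps. Its Lemma A.3 uses

$$-\langle\hat{\mathbf G},\mathbf O\rangle\le-\tfrac14\|\hat{\mathbf G}\|_F^2+\tfrac52\|\hat{\mathbf G}-\mathbf M\|_F^2,$$

which fails for the scalars $\hat{\mathbf G}=\mathbf M=8$, $\mathbf O=1$. (The norms in the cited inequality [5, (2.8)] are not squared.) That lemma also bounds $\|\hat{\mathbf G}-\mathbf M\|_F$ by the noise level alone. We use no result from [1].

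**Energy arguments.** The closest precedent for our method is the Lyapunov analysis of Lion-$\mathcal K$ [6] and its application to Muon [7], where the nuclear norm of the moment acts as a kinetic energy. Liang et al. [8] show, in continuous time, that such energies still decrease when the projection varies, and they deduce asymptotic stationarity. The second inequality in (7) below is a discrete form of this energy balance. It can also be read as a discounted be-the-leader step [10]. Our contribution is to pair it with the first inequality in (7). The pair gives a finite-time gradient bound under abrupt changes of subspace.

**Residual updates.** Fira [11], FRUGAL [12] and Subspace-Momentum [13] also move along the part of the gradient outside the subspace. The closest analyzed algorithm is PMRC, due to Yang et al. [9]. It takes a SUMO-type step with a weighted residual and resets the moment after stages of prescribed length. A weighted tracking argument gives an $O(T^{-1/4})$ bound on the expected average gradient norm at constant batch size. That result does not cover SUMO's refresh rule, and neither it nor (1) contains the other.

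## 3 Method and Main Results

### 3.1 Theoretical Motivation: The orthogonalized moment is aligned with the gradient on average

A single SUMO step can point uphill. The lemma below shows that the accumulated alignment is nevertheless large, for any sequence of matrices. All proofs for this section are in Appendix A.

Let $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^\top\mathbf Y)$, and let $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ be the Frobenius, spectral and nuclear norms. We use the standard inequalities

$$
|\langle\mathbf X,\mathbf Y\rangle|\le\|\mathbf X\|_*\|\mathbf Y\|_2,\qquad
\|\mathbf R\mathbf X\|_*\le\|\mathbf R\|_2\|\mathbf X\|_*,\qquad
\|\mathbf X\|_F\le\|\mathbf X\|_* .
$$

For $\mathbf M\in\mathbb R^{r\times n}$ with $r\le n$, let $\mathbf O=\operatorname{orth}(\mathbf M)$ be any matrix with orthonormal rows that is nearest to $\mathbf M$ in Frobenius norm. Equivalently, $\mathbf O$ maximizes $\langle\mathbf M,\mathbf O\rangle$ among such matrices. The factor $\mathbf U\mathbf V^\top$ of a thin SVD of $\mathbf M$ attains the upper bound $\|\mathbf M\|_*$. Hence

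$$
\langle\mathbf M,\mathbf O\rangle=\|\mathbf M\|_*,\qquad\|\mathbf O\|_2=1,\qquad\|\mathbf O\|_F^2=r. \tag{2}
$$

Throughout, $\sum_t$ denotes $\sum_{t=0}^{T-1}$.

**Lemma 3.1 (Average alignment).** *Let $\mu\in[0,1)$ and $\rho=\frac{1+\mu}{1-\mu}$. Let $\hat{\mathbf G}^{(t)}\in\mathbb R^{r\times n}$ be arbitrary, and let $\mathbf R^{(t)}\in\mathbb R^{r\times r}$ satisfy $\|\mathbf R^{(t)}\|_2\le1$. Starting from $\mathbf M^{(-1)}=\mathbf 0$, set*

$$
\mathbf M^{(t)}=\mu\mathbf R^{(t)}\mathbf M^{(t-1)}+\hat{\mathbf G}^{(t)},\qquad\mathbf O^{(t)}=\operatorname{orth}(\mathbf M^{(t)}). \tag{3}
$$

*Then, for every $T\ge1$,*

$$
\sum_t\|\hat{\mathbf G}^{(t)}\|_*\le\rho\sum_t\langle\hat{\mathbf G}^{(t)},\mathbf O^{(t)}\rangle .
$$

### 3.2 Method

We recall Algorithm 1 of [1]. The loss $f$ depends on $\boldsymbol\theta=(\mathbf W_1,\dots,\mathbf W_L)$, where $\mathbf W_j\in\mathbb R^{m_j\times n_j}$ has projection rank $r_j\le n_j\le m_j$. Wide layers are transposed. At time $t$, each layer receives its gradient $\mathbf G_j^{(t)}$ and performs the following blocks, written without the index $j$.

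- **Block 1 (Subspace).** At a refresh time, compute $\mathbf Q^{(t)}\in\mathbb R^{m\times r}$ with orthonormal columns from an exact or randomized truncated SVD of $\mathbf G^{(t)}$. Otherwise keep $\mathbf Q^{(t)}=\mathbf Q^{(t-1)}$. Refreshes are either periodic or follow the *threshold rule*: $\mathsf T_0=0$, and $\mathsf T_\ell$ is the first $t>\mathsf T_{\ell-1}$ with $\|\mathbf Q^{(t-1)\top}\mathbf G^{(t)}\|_F\le\varsigma_\ell$. Put
$$\hat{\mathbf G}^{(t)}=\mathbf Q^{(t)\top}\mathbf G^{(t)},\qquad\mathbf G^{(t)\perp}=\mathbf G^{(t)}-\mathbf Q^{(t)}\hat{\mathbf G}^{(t)}.$$
- **Block 2 (Moment).** Apply (3) with $\mathbf R^{(t)}=\mathbf Q^{(t)\top}\mathbf Q^{(t-1)}$ and $\mathbf R^{(0)}=\mathbf 0$. These matrices have spectral norm at most one.
- **Block 3 (Optional limiter).** Shrink $\mathbf O^{(t)}$ if its norm exceeds $\gamma$ times that of $\mathbf O^{(t-1)}$, where $\gamma\ge1$. By (2), this never happens.
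- **Block 4 (Update).** With $h=\alpha\eta$, the scale factor times the learning rate, set
$$\mathbf W^{(t+1)}=\mathbf W^{(t)}-h\mathbf D^{(t)},\qquad\mathbf D^{(t)}=\mathbf G^{(t)\perp}+\mathbf Q^{(t)}\mathbf O^{(t)}.$$

The statement of [1, Theorem 3.8] leaves three conventions to its proof. There, $\mathbf G_j^{(t)}$ is defined as $\nabla_{\mathbf W_j}f(\boldsymbol\theta^{(t)})$, weight decay is absent, and the step size is tuned to the horizon, hence to the accuracy. We adopt the same conventions. Section 4 shows that none can simply be dropped.

**Theorem 3.2 (Convergence of SUMO).** *Suppose that $\nabla f$ is $\beta$-Lipschitz in Frobenius norm, $|f|\le M$, and $\mu\in[0,1)$. Put*

$$\Gamma=2\sqrt{\beta M},\qquad A=\max\{1,\rho\Gamma\},\qquad S^2=\Gamma^2+\sum_{j=1}^Lr_j .$$

*For any refresh times, any matrices $\mathbf Q_j^{(t)}$ with orthonormal columns, and all $h>0$ and $T\ge1$,*

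$$
\frac1T\sum_t\sum_{j=1}^L\|\mathbf G_j^{(t)}\|_F^2\le A\left(\frac{2M}{hT}+\frac{\beta S^2h}{2}\right). \tag{4}
$$

*This has two consequences.*

1. *Fix $0<c\le1/(A\beta S^2)$ and let $\mathsf C=4AM/c$. If $h=c\varepsilon$, the average in (4) is at most $\varepsilon$ for every $T\ge\mathsf C/\varepsilon^2$. In particular, (1) holds, and some iterate is $\varepsilon$-critical for all layers at once.*
2. *Under the threshold rule, every $\mathsf T_\ell$ is finite provided that $A\beta S^2h\le\inf_\ell\varsigma_\ell^2$.*

Tuning $h\propto T^{-1/2}$, as in [1], makes (4) of order $T^{-1/2}$ and gives the same complexity. The analysis in [1] also carries a mini-batch noise term, which we treat next.

**Corollary 3.3 (Mini-batch gradients).** *Suppose the algorithm instead receives $\mathbf G^{(t)}=\nabla f(\boldsymbol\theta^{(t)})+\mathbf E^{(t)}$, with all layers stacked. Assume that, given the past, $\mathbf E^{(t)}$ has mean zero and $\mathbb E\|\mathbf E^{(t)}\|_F^2\le s^2$. With $\tilde S^2=S^2+s^2$,*

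$$
\frac1T\sum_t\mathbb E\|\nabla f(\boldsymbol\theta^{(t)})\|_F^2
\le\frac1T\sum_t\mathbb E\|\mathbf G^{(t)}\|_F^2
\le A\left(\frac{2M}{hT}+\frac{\beta\tilde S^2h}{2}+2s\tilde S\right). \tag{5}
$$

An average of $B$ independent samples of variance $\sigma^2$ has $s=\sigma/\sqrt B$. A batch size of order $\sigma^2/\varepsilon^2$ therefore gives accuracy $\varepsilon$ in expectation after $O(\varepsilon^{-2})$ steps. The subspaces may depend on the current batch.

**Remark 3.4 (The update without the residual).** The calculations in the appendix of [1] omit $\mathbf G^{(t)\perp}$ from the update. Appendix B proves both results for that version as well.

## 4 Examples

Three examples explain the conventions of Theorem 3.2. None is needed for its proof.

**The step size must depend on the accuracy.** Take the scalar loss $f(w)=-\cos w$, with $\mu=0$, $0<h\le\pi$ and $w^{(0)}=h/2$. The iterates alternate between $\pm h/2$, so $|f'|=\sin(h/2)$ at every step. A threshold below this value is never met, so part 2 of the theorem also needs a condition on $h$.

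**Fixed weight decay prevents stationarity.** Add the term $-\eta\lambda w^{(t)}$ to the update, with $0<\eta\lambda\le1$. Take $f(w)=\sin(\lambda w/\alpha)$ and $w^{(0)}=0$. Since $|w^{(t+1)}|\le(1-\eta\lambda)|w^{(t)}|+\alpha\eta$, induction gives $|w^{(t)}|\le\alpha/\lambda$. Thus $|f'(w^{(t)})|\ge(\lambda/\alpha)\cos1$ for all $t$, however small $\eta$ is.

**Tuning cannot remove the noise term.** This example combines skewed noise, as in [14], with noise-driven subspace selection, as in [15]. Take $\mathbf W=(x,y)^\top$, $r=1$, $f=\sin x$ and $\mathbf W^{(0)}=\mathbf 0$. Use the threshold rule with any thresholds $\varsigma_\ell\ge0$.

Let $\xi=3$ with probability $7/8$, and $\xi=-21$ otherwise. At each step, draw a fresh $\xi$ and let an independent fair coin select the sample gradient $(2\cos x+\xi)\mathbf e_1$ or $\xi\mathbf e_2$. This estimator is unbiased and has bounded variance. Its nonzero entry has the sign of $\xi$.

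Each change of coordinate triggers a refresh and erases the moment, and the residual is always zero. Given that the current sample lies along $\mathbf e_1$, the current run of such samples has expected length at most $2$. It therefore contains a negative $\xi$ with probability at most $1/4$. If it contains none, $x$ decreases by $h$. Consequently $\mathbb E[x^{(t+1)}-x^{(t)}]\le\frac12\left(-\frac34+\frac14\right)h=-h/4$.

The steps of $x$ are $0$ or $\pm h$. Its first $T$ values thus include $0,-h,\dots,-(k-1)h$, where $k=1+\max\{0,-x^{(T-1)}/h\}$ satisfies $\mathbb Ek\ge T/4$. Since $\cos^2u+\cos^22u=4\cos^4u-3\cos^2u+1\ge7/16$,

$$\sum_{0\le p<k}\cos^2(ph)\ge\frac12\sum_{0\le p<k/2}\left(\cos^2(ph)+\cos^2(2ph)\right)\ge\frac{7k}{64}.$$

Hence $\frac1T\sum_t\mathbb E\|\nabla f(\mathbf W^{(t)})\|_F^2\ge7/256$ for every $T$, every $h>0$ and every $\mu\in[0,1)$.

## 5 Discussion

The convergence of SUMO rests on three facts. The orthogonalized moment attains the nuclear norm of the moment, a change of subspace cannot increase that norm, and the residual supplies descent in the remaining directions. Because the bound holds for all subspaces, it does not measure the benefit of choosing them by SVD. Quantifying that benefit would require a finer analysis.

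## A Proofs of Section 3

Smoothness enters only through the standard descent inequality

$$
f(\boldsymbol\theta+\boldsymbol\Delta)\le f(\boldsymbol\theta)+\langle\nabla f(\boldsymbol\theta),\boldsymbol\Delta\rangle+\tfrac\beta2\|\boldsymbol\Delta\|_F^2. \tag{6}
$$

**Proof of Lemma 3.1.** Let $a_t=\|\mathbf M^{(t)}\|_*$. We have $\hat{\mathbf G}^{(t)}=\mathbf M^{(t)}-\mu\mathbf R^{(t)}\mathbf M^{(t-1)}$, and the subtracted matrix has nuclear norm at most $\mu a_{t-1}$. The triangle inequality and (2) give

$$
\|\hat{\mathbf G}^{(t)}\|_*\le a_t+\mu a_{t-1},\qquad
\langle\hat{\mathbf G}^{(t)},\mathbf O^{(t)}\rangle\ge a_t-\mu a_{t-1}. \tag{7}
$$

Since $a_{-1}=0$, we have $\sum_ta_{t-1}\le\sum_ta_t$. Summing (7) therefore yields

$$
\sum_t\|\hat{\mathbf G}^{(t)}\|_*\le(1+\mu)\sum_ta_t\le\frac{1+\mu}{1-\mu}\sum_t\langle\hat{\mathbf G}^{(t)},\mathbf O^{(t)}\rangle.\qquad\square
$$

**Proof of Theorem 3.2.** Taking $\boldsymbol\Delta=-\nabla f(\boldsymbol\theta)/\beta$ in (6) and using $|f|\le M$ gives $\|\nabla f(\boldsymbol\theta)\|_F^2\le4\beta M=\Gamma^2$ for every $\boldsymbol\theta$.

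At each layer and time, $\mathbf Q^\top\mathbf Q=\mathbf I$ and $\mathbf Q^\top\mathbf G^\perp=\mathbf 0$, so

$$
\|\mathbf G\|_F^2=\|\mathbf G^\perp\|_F^2+\|\hat{\mathbf G}\|_F^2,\qquad
\langle\mathbf G,\mathbf D\rangle=\|\mathbf G^\perp\|_F^2+\langle\hat{\mathbf G},\mathbf O\rangle,\qquad
\|\mathbf D\|_F^2=\|\mathbf G^\perp\|_F^2+r .
$$

Since $\|\hat{\mathbf G}\|_F^2\le\Gamma\|\hat{\mathbf G}\|_*$, Lemma 3.1 gives, for each layer $j$,

$$
\sum_t\|\mathbf G_j^{(t)}\|_F^2
\le\sum_t\|\mathbf G_j^{(t)\perp}\|_F^2+\rho\Gamma\sum_t\langle\hat{\mathbf G}_j^{(t)},\mathbf O_j^{(t)}\rangle
\le A\sum_t\langle\mathbf G_j^{(t)},\mathbf D_j^{(t)}\rangle. \tag{8}
$$

The last step uses that both sums in the middle are nonnegative, the second by the lemma.

Now let $\mathbf G^{(t)}$ and $\mathbf D^{(t)}$ stack all the layers, so that $\|\mathbf D^{(t)}\|_F^2\le S^2$. Apply (6) with $\boldsymbol\Delta=-h\mathbf D^{(t)}$ and sum over $t$:

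$$
h\sum_t\langle\mathbf G^{(t)},\mathbf D^{(t)}\rangle
\le f(\boldsymbol\theta^{(0)})-f(\boldsymbol\theta^{(T)})+\tfrac12\beta S^2h^2T
\le2M+\tfrac12\beta S^2h^2T. \tag{9}
$$

Summing (8) over $j$ and inserting (9) proves (4).

In part 1, each of the two terms of (4) is at most $\varepsilon/2$, and taking $T=\mathsf T_N$ gives (1).

For part 2, suppose that some layer has a last refresh time $\mathsf T_{\ell-1}$. Its squared gradient norm then exceeds $\varsigma_\ell^2\ge A\beta S^2h$ at every later time. This contradicts (4) as $T\to\infty$. $\square$

**Proof of Corollary 3.3.** Now $\|\hat{\mathbf G}_j\|_F\le\|\mathbf G_j\|_F\le\Gamma+\|\mathbf E_j\|_F$, so

$$\|\hat{\mathbf G}_j\|_F^2\le\Gamma\|\hat{\mathbf G}_j\|_*+\|\mathbf E_j\|_F\|\mathbf G_j\|_F.$$

Lemma 3.1 holds on every sample path. Repeating (8), with Cauchy–Schwarz over the layers and $A\ge1$, gives

$$
\sum_t\|\mathbf G^{(t)}\|_F^2\le A\sum_t\left(\langle\mathbf G^{(t)},\mathbf D^{(t)}\rangle+\|\mathbf E^{(t)}\|_F\|\mathbf G^{(t)}\|_F\right). \tag{10}
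$$

Repeating (9) with $\nabla f(\boldsymbol\theta^{(t)})=\mathbf G^{(t)}-\mathbf E^{(t)}$ gives

$$
\sum_t\langle\mathbf G^{(t)},\mathbf D^{(t)}\rangle\le\frac{2M}h+\sum_t\left(\frac{\beta h}2\|\mathbf D^{(t)}\|_F^2+\|\mathbf E^{(t)}\|_F\|\mathbf D^{(t)}\|_F\right).
$$

By unbiasedness, $\mathbb E\|\mathbf G^{(t)}\|_F^2=\mathbb E\|\nabla f(\boldsymbol\theta^{(t)})\|_F^2+\mathbb E\|\mathbf E^{(t)}\|_F^2$. This proves the first inequality in (5). It also shows that $\mathbb E\|\mathbf G^{(t)}\|_F^2$ and $\mathbb E\|\mathbf D^{(t)}\|_F^2$ are at most $\tilde S^2$. By Cauchy–Schwarz, each of the two products containing $\|\mathbf E^{(t)}\|_F$ has expectation at most $s\tilde S$. Taking expectations in the last two displays proves (5). $\square$

## B Additional Information

**The update without the residual.** Let $\mathbf D_j^{(t)}=\mathbf Q_j^{(t)}\mathbf O_j^{(t)}$. As in the proof in [1], use exact truncated SVD and the threshold rule. Assume $\varsigma_\ell\ge\varsigma>0$, which includes the constant threshold used there. Then Theorem 3.2 and Corollary 3.3 hold for this subspace rule, with $A$ replaced by

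$$A'=\max\{\rho\Gamma\kappa,\ \kappa+1\},\qquad\kappa=\max\Big\{\Gamma/\varsigma,\ \max_j\sqrt{n_j/r_j}\Big\}.$$

To prove this, fix a layer and a time, and set $\mathbf E=\mathbf 0$ if gradients are exact. At a refresh, $\hat{\mathbf G}$ retains the $r$ largest of the $n$ singular values of $\mathbf G$, so $\|\mathbf G\|_F\le\sqrt{n/r}\,\|\hat{\mathbf G}\|_F$. At any other time, $\|\hat{\mathbf G}\|_F>\varsigma$. Since $\|\mathbf G\|_F\le\Gamma+\|\mathbf E\|_F$ always holds, both cases give $\|\mathbf G\|_F\le\kappa\|\hat{\mathbf G}\|_F+\|\mathbf E\|_F$. Multiplying by $\|\mathbf G\|_F$, we obtain

$$
\|\mathbf G\|_F^2\le\kappa\|\hat{\mathbf G}\|_F(\Gamma+\|\mathbf E\|_F)+\|\mathbf E\|_F\|\mathbf G\|_F
\le\kappa\Gamma\|\hat{\mathbf G}\|_*+(\kappa+1)\|\mathbf E\|_F\|\mathbf G\|_F .
$$

Here $\langle\mathbf G,\mathbf D\rangle=\langle\hat{\mathbf G},\mathbf O\rangle$, so Lemma 3.1 gives (10) with $A'$ in place of $A$. For exact gradients, (10) is the sum of (8) over the layers. Since $\|\mathbf D_j\|_F^2=r_j$, the rest of both proofs is unchanged.

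**Layer-dependent scaling.** Suppose that layer $j$ uses step size $b_jh$ with $1\le b_j\le b$. This covers the shape-dependent scaling mentioned in [1]. Multiply (8) by $b_j$ before summing over $j$, and apply (9) to the direction $(b_j\mathbf D_j^{(t)})_j$. This proves (4) with $bS$ in place of $S$.

**Small weight decay.** Add $-\eta\lambda\boldsymbol\theta^{(t)}$ to the update, with $0\le\eta\lambda\le1$ and exact gradients. Then $\|\boldsymbol\theta^{(t)}\|_F\le\|\boldsymbol\theta^{(0)}\|_F+hST$ for $t<T$. The direction $\mathbf D^{(t)}$ is therefore perturbed by a term of norm at most $\omega=(\lambda/\alpha)(\|\boldsymbol\theta^{(0)}\|_F+hST)$. Inequality (8) is unaffected. Repeating (9) replaces the right side of (4) by

$$A\left(\frac{2M}{hT}+\frac{\beta(S+\omega)^2h}2+\Gamma\omega\right),$$

which is still $O(T^{-1/2})$ when $h\propto T^{-1/2}$ and $\lambda=O(1/T)$.
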